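# Equilibrium Selection by No-Regret Learning in the Ultimatum Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every division of the surplus is a Nash equilibrium of the ultimatum game, so a convergence theorem does not say who gets what. We study which equilibrium Follow-the-Regularized-Leader (FTRL) selects. If the responder learns about each offer separately and is regularized toward rejection, Euclidean FTRL selects the Nash bargaining solution as the menu of deals becomes fine, on every convex bargaining set. If the responder learns an acceptance threshold, the selected split is governed by the relative speed of learning. A proposer with a regularizer that is unbounded on the simplex, such as the log-barrier, drives play to the subgame-perfect offer. Against a bounded regularizer, such as the Euclidean or entropic one, the responder keeps a share that does not vanish with the grid. For small steps and fine grids, this share converges to a function $\sigma(\rho)$ of the responder's relative learning rate $\rho$, whatever the initial strategies. We prove that $\sigma(0)=1/2$, and that $\sigma(\rho)$ decays like $\rho^{-1/3}$ for Euclidean FTRL and like $\rho^{-1/2}$ for Hedge.

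## 1 Introduction

There are three standard predictions for a take-it-or-leave-it offer. Backward induction gives the responder almost nothing. Nash's axioms [13] give half. Laboratory responders usually receive between a fifth and a half [3]. All three are equilibrium outcomes, so choosing among them requires an account of how the players reach equilibrium.

Kamp, Liebman and Fish [10] proved that Euclidean FTRL converges in the last iterate to an approximate Nash equilibrium (NE) of the ultimatum game. Their theorem does not identify the limit. In their simulations the responder typically keeps a substantial share, which depends on the reference points, the initial strategies and the representation of the game. They leave this dependence open. Earlier theory does not even decide whether the share survives as the grid of offers is refined.

We show that **Euclidean FTRL can select the Nash bargaining solution, the subgame-perfect outcome, or a constant share set by the learning rates, and we identify a setting for each.**

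1. **The Nash bargaining solution.** In the extensive form, suppose the responder's reference point is to reject. Then the limit approximately maximizes the product of the two payoffs, over an arbitrary menu of deals. An $\ell_p$ regularizer gives the asymmetric Nash solution with responder weight $1/p$ (Theorem 1).
2. **Subgame perfection.** In the extensive form with the zero reference point and equal learning rates, the responder's share on a grid of mesh $1/D$ is $O(D^{-2/3})$ (Theorem 2).
3. **A share set by learning speed.** In the normal form analyzed in [10], the responder keeps a share bounded away from zero, uniformly in the grid, exactly when the proposer's regularizer is bounded (Theorem 3). We find its order (Theorem 4) and prove that it has a continuum limit independent of the initial strategies (Theorem 5).

The learners maximize only their own payoffs, and the dynamics contain no mutations or fairness preferences. Our results concern one round of bargaining, full feedback and constant learning rates.

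Section 2 discusses related work and Section 3 defines the model. Section 4 states the theorems and outlines their proofs, and Section 5 compares them with the simulations in [10]. Full proofs are in the appendices.

## 2 Related Work

The closest work is [10]. Before it, Kamp and Fish [9] identified the limit of $\ell_1$-regularized FTRL as a minimum of initial parameters, in a regime that is not no-regret. Convergence in generic perfect-information games is known for the replicator dynamics [4] and for best-response dynamics [16]. Those results do not locate the limit among the equilibria.

Gale, Binmore and Samuelson [6] found by simulation that the replicator dynamics, started from uniform populations, leave the responder a little over 20% of the surplus. Roth and Erev [14] found persistently large offers in simulations of reinforcement learning. Hedge is a discrete-time version of the replicator dynamics, and Theorems 3–5 prove that for Hedge the phenomenon holds uniformly in the grid.

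The advantage of adapting slowly is known as the Red King effect [1], and also appears in Napel's ultimatum minigame [12]. Theorem 4 gives its exponent for FTRL. The idea that enough off-path exploration restores backward induction is also familiar; Fudenberg and He [5] give a recent Bayesian version. Our basic estimate on the probability of an inferior action follows the extinction bounds of Mertikopoulos and Sandholm [11].

Existing foundations for the Nash solution and its asymmetric version [8] include alternating offers with patient players [2], risk dominance in unanimity games [7], and stochastic stability in the demand game [15]. Theorem 1 obtains it from deterministic learning in a game where only one side proposes.

## 3 Preliminaries

**Setting.** Following [10], a firm $f$ proposes and a worker $w$ responds. For $D\ge3$, let $\mathcal A=\{0,1/D,\dots,1\}$ and $n=D+1$. An accepted offer $b\in\mathcal A$ pays $(1-b,b)$, and a rejection pays $(0,0)$. We write $x_i^{(t)}$ for agent $i$'s mixed strategy in round $t$. The vector $U_i^{(t)}$ lists the cumulative expected payoff of each of $i$'s actions through round $t$.

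**Follow-the-Regularized-Leader.** An agent with $n$ actions, regularizer $\theta_i$ and step size $\gamma_i>0$ plays
$$x_i^{(t+1)}=\arg\max_{x\in\Delta_n}\ \gamma_i\langle U_i^{(t)},x\rangle-\frac1n\sum_a\theta_i(nx_a).$$
Every regularizer $\theta$ is $C^2$ on $(0,\infty)$ and normalized by $\theta'(1)=0$. We assume $\theta''(z)\ge c/(1+z)^2$ for $z>0$ and $\theta''(z)\le C$ for $z\ge1$, for some $c,C>0$. We call $\theta$ *bounded* if $\theta(0+)<\infty$.

The *power regularizer of order* $\alpha\in[0,2]$ has $\theta''(z)=z^{\alpha-2}$. It is bounded exactly when $\alpha>0$.

- Order 2 is Euclidean FTRL with the zero reference point, as in [10], with learning rate $\eta_i=\gamma_i/n$.
- Order 1 is Hedge with learning rate $\eta_i=\gamma_i$.
- Orders in $(0,1)$ are Tsallis entropies, and order 0 is the log-barrier.

We put $H(z)=\int_0^z y\,\theta_f''(y)\,dy$.

**Normal form ultimatum game.** The worker chooses a threshold $a\in\mathcal A$ and accepts the offers $b\ge a$. Both agents use the update above, and their first-round strategies are arbitrary. We write $\rho=\gamma_w/\gamma_f$.

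**Extensive form ultimatum game.** Here we allow any menu of $n$ deals, where deal $a$ pays $(u_a,v_a)\in[0,1]^2$ if accepted. The menu $\{(1-a,a):a\in\mathcal A\}$ is called *dividing the dollar*.

The worker chooses an acceptance probability $z_a$ for each deal. She runs FTRL with learning rate $\eta_w$ on the sequence-form vector $(z_a,1-z_a)_a$, and her regularizer is $\frac1p\|\cdot\|_p^p$ centered at a reference point, with $p>1$. Let $m=1/(p-1)$ and $Y_t(a)=\frac{\eta_w}2\sum_{\tau\le t}x^{(\tau)}_{f,a}$. The problem separates across deals, and gives the following updates.

- If the reference point is to reject everything, she is *anchored at rejection*, and $z_a^{(t+1)}=\min\{1,(v_aY_t(a))^m\}$.
- If the reference point is zero and $p=2$, then $z_a^{(t+1)}=\min\{1,\frac12+v_aY_t(a)\}$.

In the extensive form both agents start at the minimizers of their regularizers, so the firm's first offer is uniform.

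## 4 Selection of the Limit Equilibrium

### 4.1 Extensive form ultimatum game

Let $N_a=u_av_a^m$ be the Nash product of deal $a$, and let $N_{(k)}$ be the $k$-th largest Nash product on the menu.

**Theorem 1.** *Suppose $N_{(1)}>0$, the firm's regularizer is bounded, and the worker is anchored at rejection. Then the strategies converge to a NE in which agreement is certain. Every deal $a$ offered in this NE satisfies*
$$N_a\ \ge\ N_{(k)}-\frac{2^{m+1}\eta_w}{n\gamma_f}\,H(n/k)\qquad\text{for every integer }k\in[4\eta_w,n].$$

For $p=2$ the error term is $2\eta_w/(\eta_fk^2)$ for a Euclidean firm and $4\eta_w/(\eta_fk)$ for Hedge. Neither depends on $n$. On a fixed menu, taking $k=1$ shows that a sufficiently slow worker ends at an exact maximizer of the Nash product. On fine menus she need not be slow.

**Corollary 1.** *Let $\mathcal S\subset[0,1]^2$ be compact and convex and contain a point with positive coordinates. Let $s^*$ maximize $uv^m$ on $\mathcal S$. Take a sequence of menus in $\mathcal S$ for which the number of deals in each neighborhood of $s^*$ tends to infinity. Suppose the worker is anchored at rejection, the firm uses Euclidean FTRL or Hedge, $\eta_w\le1$, and $\eta_w/\eta_f$ is bounded. Then the limiting payoffs converge to $s^*$.*

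*When dividing the dollar, the worker's share therefore tends to $1/p$. If both agents are Euclidean with the same $\eta\le1$, it is within $2/\sqrt D$ of $1/2$.*

The Nash product arises from feedback. For $p=2$, acceptance of a deal grows in proportion to $v_a$ times the frequency with which it is offered. The firm values that acceptance at $u_a$. Until some deal is fully accepted, the dynamics therefore see each deal only through $u_av_a$. The proof shows that a deal with a small product is abandoned before it can become fully accepted.

With the zero reference point, low offers are accepted half the time from the start, and the conclusion changes.

**Theorem 2.** *Suppose both agents use Euclidean FTRL with the zero reference point to divide the dollar in the extensive form. Then the strategies converge to a NE, and every offer made in it is at most $\max\{16\eta_w/D,\ 7(\eta_w/\eta_f)^{1/3}D^{-2/3}\}$.*

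### 4.2 Normal form ultimatum game

Constants in this subsection depend only on the two regularizers. We write $A\asymp B$ if $A/B$ lies between two positive constants.

**Theorem 3.** *For all regularizers, step sizes and initial strategies, the strategies converge to a NE in which the firm makes a single offer $w^*\in[1/D,1/2]$ and the worker accepts it.*

1. *If $\theta_f$ is unbounded, then $w^*=1/D$.*
2. *If $\theta_f$ is bounded and $\theta_w$ has order $\alpha\in(0,2]$, then $w^*\ge c\,\ell$, where*
$$\ell=\min\{1,\ \rho^{-1/(1+\alpha)},\ \gamma_w^{-1/\alpha}\}.$$

For two Euclidean learners with a common learning rate, the convergence statement is Theorem 1 of [10]. The new content is the location of $w^*$. The next theorem gives matching upper bounds.

**Theorem 4.** *Let $\theta_f$ be bounded and let $\theta_w$ have order $\alpha\in(0,2]$.*

1. *There is $\gamma_0>0$ such that, if $\gamma_f\le\gamma_0$ and $\gamma_w\le1$, then for all initial strategies*
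$$w^*\asymp \frac1D+(1+\rho)^{-1/(1+\alpha)}.$$
2. *Let both agents be Euclidean, with any learning rates. Consider the constant-sum game of [10] in which they choose initial strategies and the worker receives $w^*$. Its value is*
$$\asymp\ \frac1D+\min\Big\{1,\ (\eta_f/\eta_w)^{1/3},\ (\eta_wD)^{-1/2}\Big\}.$$

Small step sizes are the regime in which FTRL has vanishing average regret over long horizons. In that regime the initial strategies are forgotten.

**Theorem 5.** *Let $\theta_f$ be bounded and let $\theta_w$ have order $\alpha\in(0,2]$. There is a continuous function $\sigma:[0,\infty)\to(0,1/2]$ such that $w^*\to\sigma(\rho_0)$ whenever $D\to\infty$, $\gamma_f\to0$ and $\rho\to\rho_0$, for arbitrary initial strategies. Moreover,*
$$\sigma(0)=\tfrac12,\qquad \sigma(\rho)\asymp(1+\rho)^{-1/(1+\alpha)}.$$

Thus every share in $(0,1/2)$ is selected at some ratio of learning rates.

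We outline the main difficulty. Each rejected offer pushes the worker's thresholds down, and lower thresholds invite lower offers. On a fine grid it is cheap to undercut by one step, so one might expect the share to unravel to zero.

The firm, however, responds to the worker's entire history. An offer that was often rejected in the past stays unattractive for a constant fraction of the elapsed time. Over that period the firm's strategy becomes more concentrated, so it undercuts by less. Lemma 5 turns this into a moving barrier whose total displacement is small. Lemma 6 uses the barrier to prove the lower bound, and Lemma 7 shows that unraveling does continue down to the same scale. The barrier also lets us exchange the limits $t\to\infty$ and $D\to\infty$, which gives Theorem 5.

## 5 Comparison with Experimental Results

We report no new experiments, and our constants are too crude for numerical prediction. The theorems do account qualitatively for three observations in [10].

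- The worker does worse in the extensive form than in the normal form. With the zero reference point, Theorems 2 and 3 separate the two asymptotically.
- The range of outcomes narrows as $\eta$ decreases. Theorem 5 shows that it collapses to a point in the limit.
- The value of choosing initial strategies is $0.2$ at $D=30$ and $\eta=0.5$. Theorem 4 gives its order as $(\eta D)^{-1/2}\approx0.26$, and shows that it tends to zero if $D$ grows with $\eta$ fixed.

We do not know a closed form for $\sigma$, or whether it is monotone. Selection in games with counteroffers remains open.

## A Set-up and the Lagrangian

Let $\varphi$ be the inverse of $\theta'$, extended by $0$ below its range and by $+\infty$ above it. It is nondecreasing, with $\varphi(0)=1$ and $\varphi(-\infty)=0$. Call $y=\gamma U$ the *score* and $q=nx$ the *density*. The KKT conditions give
$$q(a)=\varphi(y(a)-\lambda),$$
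where $\lambda$ is the unique number for which $q$ has average 1. In particular, densities are ordered as the scores are.

**Claim 1.** *Let $z>0$.*

*(a) If $y(a)\le y(b)-d$ and $q(b)\le z$, then $q(a)\le\varphi(\theta'(z)-d)$. If $y(a)\ge y(b)-d$ and $q(b)\ge z$, then $q(a)\ge\varphi(\theta'(z)-d)$.*

*(b) If all scores, measured relative to one fixed action, converge in $[-\infty,\infty)$, then $q$ converges. Its limit is zero wherever the relative score tends to $-\infty$.*

*Proof.* Part (a) follows from the formula for $q$. For (b), subtract the largest score. Then $-\lambda=\theta'(\max q)\in[0,\theta'(n)]$. Every limit point of $\lambda$ solves the limiting normalization equation. That solution is unique, since $\varphi$ is strictly increasing where it is positive and finite. ∎

**Claim 2.** *If $\theta_f$ is bounded, then $\sum_{j\ge1}\varphi_f(\theta_f'(z)-jd)\le H(z)/d<\infty$ for all $z,d>0$. If it is unbounded, the sum diverges.*

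*Proof.* Substitution gives $\int_{-\infty}^{\theta_f'(z)}\varphi_f=H(z)$, and we compare the sum with this integral. By Taylor's formula,
$$\theta_f(\epsilon)-\theta_f(1)=\int_\epsilon^1(y-\epsilon)\,\theta_f''(y)\,dy,$$
which tends to $H(1)$ as $\epsilon\to0$. So $H$ is finite exactly when $\theta_f$ is bounded. ∎

From now on $\gamma=\gamma_f$, and $g_t(a)$ is the firm's expected payoff from offer $a$ in round $t$. An offer is *recurrent* if $\sum_tx^{(t)}_{f,a}=\infty$.

## B Selection in the Extensive Form

Throughout this appendix $\theta_f$ is bounded and $U_t=U_f^{(t)}$.

**Lemma 1.** *Under either reference point, the strategies converge to a NE. Every deal offered in the limit is recurrent.*

*Proof.* Each $z_a^{(t)}$ is nondecreasing, so it converges, and $g_t$ increases to a limit $g_\infty$. If $a$ does not maximize $g_\infty$, its score eventually falls linearly behind that of a maximizer. Claims 1(a) and 2 then show that $a$ is not recurrent.

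Fix a recurrent deal $a$. Its acceptance probability is eventually constant, and equals 1 if $v_a>0$. So eventually $g_t(a)=\max g_\infty\ge g_t(c)$ for every $c$. Scores relative to $a$ are therefore eventually nonincreasing, and $x_f^{(t)}$ converges by Claim 1(b).

Every deal offered in the limit is recurrent. It thus maximizes $g_\infty$, and is accepted if it gives the worker a positive payoff. Both agents are best responding. ∎

**Lemma 2.** *Suppose $\Delta>0$ and $k$ deals $c$ satisfy $U_t(c)-U_t(a)\ge(t-t_0)\Delta$ for $t_0\le t\le t_1$. Then*
$$\sum_{t=t_0}^{t_1}x_{f,a}^{(t+1)}\le\frac1k+\frac{H(n/k)}{n\gamma\Delta}.$$

*Proof.* In each round, one of the $k$ deals has density at most $n/k$. Claim 1(a) gives $x_{f,a}^{(t+1)}\le\frac1n\varphi_f(\theta_f'(n/k)-\gamma(t-t_0)\Delta)$. Now sum using Claim 2. ∎

**Proof of Theorem 1.** We have
$$g_{t+1}(a)=\min\{u_a,\ N_aY_t(a)^m\}.$$
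The first offer is uniform and $N_{(1)}>0$, so $\max g_\infty>0$. Hence every recurrent deal has $v_a>0$ and is eventually accepted with certainty.

Let $a$ be recurrent with $N_a<N_{(k)}$, and let $Z$ be a set of $k$ deals with the largest Nash products. Let $t_0$ be the first time with $Y_t(a)\ge1/2$, and $t_1$ the first time with $Y_t(a)>1$.

We claim that $U_t(c)\ge U_t(a)$ and $Y_t(c)\ge Y_t(a)$ for all $c\in Z$ and $t\le t_1$. This holds at $t=0$. Suppose it holds at $t<t_1$. Then $x_{f,c}^{(t+1)}\ge x_{f,a}^{(t+1)}$. Also $u_c\ge N_c$ and $Y_t(a)\le1$, so $g_{t+1}(c)\ge N_cY_t(a)^m$. Therefore
$$g_{t+1}(c)-g_{t+1}(a)\ge(N_{(k)}-N_a)\,Y_t(a)^m\ge0,$$
which proves the claim at $t+1$.

It follows that $x_{f,a}^{(t_0)}\le1/k$, and that Lemma 2 applies with $\Delta=2^{-m}(N_{(k)}-N_a)$. Since $Y_{t_0-1}(a)<1/2$,
$$1<Y_{t_1}(a)\le\frac12+\frac{\eta_w}{2}\left(\frac2k+\frac{H(n/k)}{n\gamma\Delta}\right).$$
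As $\eta_w/k\le1/4$, this gives $\Delta\le2\eta_wH(n/k)/(n\gamma)$. ∎

**Proof of Corollary 1.** The maximizer $s^*$ is unique because $\log u+m\log v$ is strictly concave. For each fixed $k$, $N_{(k)}$ tends to the maximum of $uv^m$ on $\mathcal S$. The error term in Theorem 1 is $O(1/k)$, uniformly along the sequence. Letting $k\to\infty$ and using compactness proves the first statement.

The function $(1-a)a^m$ is maximized at $a=1/p$. In the Euclidean case with equal rates, take $k=\lceil2\sqrt D\rceil\in[4,n]$. The $k$ grid points nearest to $1/2$ are within $k/(2D)$ of it, so
$$\Big(a-\frac12\Big)^2\le\frac{k^2}{4D^2}+\frac2{k^2}\le\frac9{4D}+\frac1{2D}<\frac4D.\qquad∎$$

**Proof of Theorem 2.** Let $a>0$ be recurrent, and let $t_1$ be the first time with $Y_t(a)>1/4$. In rounds $1,\dots,t_1$, offer $a$ earns at most $(1-a)(\frac12+\frac a4)\le\frac12-\frac a4$. Each of the $k>aD/4$ offers $c\le a/4$ earns at least $\frac12-\frac a8$.

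Apply Lemma 2 with $t_0=0$ and $\Delta=a/8$, using $H(z)=z^2/2$ and $\gamma=n\eta_f$. It gives
$$\frac12<\frac{\eta_w}k+\frac{4\eta_w}{\eta_fk^2a}\le\frac{4\eta_w}{aD}+\frac{64\eta_w}{\eta_fa^3D^2}.$$
One of the last two terms exceeds $1/4$, which yields the stated bound. ∎

## C Selection in the Normal Form

### C.1 Monotonicity and concentration

Let $q_t=nx_f^{(t)}$ and $\pi_t=nx_w^{(t)}$. Let $P_t(b)=\sum_{a\le b}x_{w,a}^{(t)}$, so that $g_t(b)=(1-b)P_t(b)$. Define
$$s_t=\gamma t,\qquad F_t=\gamma\sum_{\tau\le t}g_\tau,\qquad R_t(a)=\frac{\rho\gamma}n\sum_{\tau\le t}\sum_{b<a}b\,q_\tau(b).$$
The firm's score is $F_t$, and the worker's is $-R_t$ up to an additive constant. Thus
$$\pi_{t+1}(a)=\varphi_w(\lambda_t-R_t(a)),\qquad\lambda_t=\theta_w'(\pi_{t+1}(0)).$$

The *slope* of $g_t$ at a grid point $a>0$ is $D\,(g_t(a)-g_t(a-1/D))$. For $a=k/D$ it equals $\frac{D-k+1}{n}\pi_t(a)-P_t(a)$. Hence in every round
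$$\text{slope of }g_t\text{ at }a\ \ge\ (1-a)\pi_t(a)-P_t(a)\ \ge\ -1.\tag{1}$$

**Lemma 3.** *For $t\ge2$, $\pi_t(a)$ is nonincreasing in $a$, while $\pi_t(0)$ and each $P_t(b)$ are nondecreasing in $t$. Also $g_t(\lfloor D/2\rfloor/D)\ge1/4$.*

*Proof.* $R_t(a)$ is nondecreasing in $a$, so $\pi_t$ is nonincreasing. This gives $P_t(k/D)\ge(k+1)/n$, and hence the last statement.

$R_t$ is nondecreasing in $t$, so normalization forces $\lambda_t$ to be nondecreasing. The change in $\lambda_t-R_t(a)$ over one round is nonincreasing in $a$. So the change in $\pi_t(a)$ is first nonnegative and then nonpositive as $a$ increases. It sums to zero, so its partial sums are nonnegative. ∎

**Lemma 4.** *There are a constant $K$ and a nondecreasing finite function $B$, depending only on $\theta_f$, such that for $t\ge1$*
$$\max q_{t+1}\le B(s_t),\qquad q_{t+1}(b)\le\varphi_f\big(K\sqrt{s_t}-(\max F_t-F_t(b))\big).$$

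*Proof.* Write $s=s_t$, let $b^*$ maximize $F_t$, and put $G=\theta_f'(q_{t+1}(b^*))\ge0$. Some offer has density at most 1, and $F_t\ge0$. Hence $G\le F_t(b^*)\le s(1-b^*)$.

By (1), $q_{t+1}(b)\ge\varphi_f(G-s(b-b^*))$ for $b\ge b^*$. Summing over these offers gives
$$1\ge\frac Dn\int_0^{1-b^*}\varphi_f(G-sy)\,dy\ge\frac1{2s}\int_0^G\varphi_f .$$
The last integral equals $\int_1^{\max q_{t+1}}z\theta_f''(z)\,dz$. Since $\int_1^\infty z\theta_f''(z)\,dz=\infty$, this bounds $\max q_{t+1}$ in terms of $s$. Since $\varphi_f(v)\ge v/C$ for $v\ge0$, it also gives $G\le2\sqrt{Cs}$. ∎

### C.2 The barrier

**Lemma 5.** *Let $\theta_f$ be bounded. There is a nonincreasing function $\omega(S)\to0$, depending only on $\theta_f$, with the following property. Let $T\ge2$, $S=s_T\ge1$, $\beta\in(0,1]$ and $\kappa,r>0$, with $\kappa\beta\le4$. Suppose that:*

*(i) $F_T(b')-F_T(b)\ge\kappa S(b'-b)-1$ for all grid points $b<b'\le\beta$;*

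*(ii) if $t\ge T$ and a grid point $a\in(0,\beta]$ satisfy $R_t(a)\le R_T(a)+r$, then the slope of $g_{t+1}$ at $a$ is at least $\kappa$;*

*(iii) $\rho\beta\,\omega(S)\le\kappa r$.*

*Then $R_t(a)\le R_T(a)+r$ for all $t\ge T$ and all grid points $a\le\beta-(1+1/\kappa)\,\omega(S)/\kappa$.*

*Proof.* **Constructing the barrier.** Let $h(s)=\sup_{0<y\le1}y^{3/2}\varphi_f(-sy)$, which is nonincreasing. Monotonicity of $\varphi_f$ gives
$$h(s)\le\tfrac32s^{-3/2}\int_0^sv^{1/2}\varphi_f(-v)\,dv,\qquad\text{so}\qquad\int_0^\infty h\le3H(1)<\infty.$$
Put $I(S)=\int_{S/2}^\infty h$ and $M_t=\gamma\sum_{\tau\ge t}h(s_\tau)$, so that $M_T\le I(S)$. Set
$$\omega(S)=4I(S)+16\sqrt{I(S)}+24(K+1)/\sqrt S.$$

Let $\xi=\frac{1+\kappa/2}{1+\kappa}\in(\frac12,1)$ and $A=4(K+1)(1+1/\kappa)$. Then $A(\xi^{-1/2}-1)\ge A(1-\xi)/2=K+1$. Define two decreasing sequences
$$\beta_t=\beta_\infty+\frac4\kappa\Big(M_t+\frac A{\sqrt{s_t}}\Big),\qquad\beta_t^+=\beta_\infty+\frac4\kappa\Big(M_t+\frac A{\sqrt{\xi s_t}}\Big),$$
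with $\beta_\infty$ chosen so that $\beta_T^+=\beta$. Then $\beta-\beta_\infty\le(1+1/\kappa)\omega(S)/\kappa$.

It suffices to prove, by induction on $t\ge T$, that $R_t(a)\le R_T(a)+r$ for all grid points $a\le\beta_t$. This is trivial at $t=T$. Assume it at all times in $[T,t)$. Fix $\tau\in[T,t)$ and write $s=s_\tau$.

**The firm's score increases up to $\beta_\tau^+$.** Consider a round $j\in(T,\tau]$ with $j-1\le\xi\tau$. Then $\beta_{j-1}\ge\beta_\tau^+$. By induction and (ii), $g_j$ has slope at least $\kappa$ on $(0,\beta_\tau^+]$. At most $(1-\xi)\tau$ rounds in $(T,\tau]$ remain, and their slopes are at least $-1$. Since $\kappa-(1+\kappa)(1-\xi)=\kappa/2$, adding (i) gives
$$F_\tau(b')-F_\tau(b)\ge\tfrac12\kappa s(b'-b)-1\qquad\text{for grid points }b<b'\le\beta_\tau^+ .$$

**Few offers fall below the barrier.** Fix grid points $b<a\le\beta_t$. Let $b'$ be the largest grid point not exceeding $\beta_\tau^+$. Since $\beta_\tau^+-b\ge1/D$, we have $b'-b\ge(\beta_\tau^+-b)/2$. Also
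$$\tfrac14\kappa s(\beta_\tau^+-\beta_\tau)\ge(K+1)\sqrt s\ge K\sqrt s+1.$$
Lemma 4 now gives
$$q_{\tau+1}(b)\le\varphi_f(-sy)\le h(s)\,y^{-3/2},\qquad y=\kappa(\beta_\tau-b)/4\in(0,1].$$
The bound increases with $b$, so its sum can be bounded by an integral:
$$\frac1n\sum_{b<a}q_{\tau+1}(b)\le\frac{8h(s)}\kappa\Big(\frac{\kappa(\beta_\tau-a)}4\Big)^{-1/2}\le\frac{8h(s)}{\kappa\sqrt{M_\tau-M_t}}.$$
If $h(s)=0$, the left side is zero and we omit this $\tau$. Summing over $\tau$ gives
$$R_t(a)-R_T(a)\le\frac{8\rho\beta}\kappa\sum_{\tau=T}^{t-1}\frac{M_\tau-M_{\tau+1}}{\sqrt{M_\tau-M_t}}\le\frac{16\rho\beta\sqrt{M_T}}\kappa\le r,$$
where the last step is (iii). ∎

### C.3 Bounds on the worker's thresholds

In this subsection $\theta_f$ is bounded and $\theta_w$ has order $\alpha\in(0,2]$. Then $\varphi_w(v)=(1+(\alpha-1)v)_+^{1/(\alpha-1)}$ for $v\le0$, read as $e^v$ when $\alpha=1$. This function is convex, with $\varphi_w(0)=\varphi_w'(0)=1$. Hence for $z>0$ and $d\ge0$,
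$$\varphi_w(\theta_w'(z)-d)=z\,\varphi_w(-dz^{1-\alpha})\ge z(1-dz^{1-\alpha}).\tag{2}$$

**Lemma 6.** *$\pi_t(0)\le C/\ell$ for all $t\ge2$.*

*Proof.* Let $t(L)$ be the first $t\ge2$ with $\pi_t(0)>L$. Choose a large constant $S_0$, in particular one with $\omega(S_0)\le10^{-6}$. Put $T_0=\lceil S_0(1+1/\gamma)\rceil$, so that both $T_0$ and $s_{T_0}$ are at least $S_0$. We choose a constant $\Lambda\ge10^4$ afterwards, and consider $L\ge\Lambda/\ell$ with $t(L)<\infty$.

Let $r_L=L^{\alpha-1}/512$. Since $|\alpha-1|\le1$, inequality (2) shows that for $z\in[L/128,128L]$,
$$R_t(a)\le2r_L\ \text{ and }\ \pi_{t+1}(0)\ge z\quad\Longrightarrow\quad\pi_{t+1}(a)\ge z/2.\tag{3}$$

**Step 1.** *If $t\le\max\{T_0,\frac{17}{16}t(L)\}$ and $a\le\frac1{16L}$, then $R_t(a)\le r_L$.*

Any single round adds at most $\gamma_wa$ to $R_t(a)$. If $\gamma\ge1$, then $T_0\le2S_0+1$. If $\gamma<1$, then $s_{T_0}\le2S_0+1$, and Lemma 4 bounds the firm's density in rounds $2,\dots,T_0$. In both cases the first $T_0$ rounds add at most $C(\rho a^2+\gamma_wa)$, where $C$ depends on $S_0$.

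Now let $T_0\le\tau\le\frac{17}{16}t(L)$ and $b<a$. In rounds $2\le j<t(L)$ we have $g_j(b)\le La\le1/16$. There are at most $2+\tau/17$ other rounds up to $\tau$. Together with Lemma 3, this gives
$$F_\tau(b)\le s_\tau\Big(\frac18+\frac2\tau\Big),\qquad\max F_\tau\ge\frac{s_\tau}4\Big(1-\frac1\tau\Big).$$
For large $S_0$, Lemma 4 yields $q_{\tau+1}(b)\le\varphi_f(-s_\tau/16)$. By Claim 2, these rounds add at most $16H(1)\rho a^2$.

Finally, $\rho\le(L/\Lambda)^{1+\alpha}$ and $\gamma_w\le(L/\Lambda)^\alpha$. So $R_t(a)\le C\Lambda^{-\alpha}L^{\alpha-1}$, which is at most $r_L$ for large $\Lambda$.

**Step 2.** *We have $t(64L)>\max\{T_0,\frac{17}{16}t(L)\}$.*

Suppose $\pi_{t+1}(0)>64L$ for some $t$ in the range of Step 1. By (3), the density is at least $32L$ at more than $D/(16L)$ grid points. Their total probability exceeds $2D/n>1$, which is impossible.

**Step 3.** Take $L=64\Lambda/\ell$. If $t(L)=\infty$, we are done. Otherwise we apply Lemma 5 with
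$$T=t(L),\qquad\beta=\frac1{16L},\qquad\kappa=\frac L{10^4},\qquad r=r_L.$$
Step 2, applied to $L/64$, shows that $T>T_0$ and that at least $T/17$ rounds lie in $[t(L/64),T]$.

In those rounds, Step 1 and (3) give density at least $L/128$ on $[0,\beta]$. By (1), the slope there is at least $L/256-1$. The average slope over all $T$ rounds is therefore at least $L/4352-1\ge\kappa$, which gives (i).

Condition (ii) follows from (3) and (1) in the same way, because $R_T\le r_L$ on $[0,\beta]$ and $\pi_t(0)$ is nondecreasing. For (iii),
$$\rho\beta\omega(s_T)/\kappa\le625\cdot10^{-6}\rho/L^2\le r_L.$$
Also $(1+1/\kappa)\omega(s_T)/\kappa\le0.02/L\le\beta/2$.

Thus $R_t(a)\le2r_L$ for all $t$ and all $a\le1/(32L)$. The counting argument of Step 2, now with $z=128L$, shows that $\pi_t(0)\le128L$ for all $t\ge2$. ∎

**Lemma 7.** *There is $\gamma_0>0$ such that, if $\gamma\le\gamma_0$, then*
$$\sup_{t\ge2}\max g_t\ge1-C\big(1/D+\rho^{-1/(1+\alpha)}\big).$$

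*Proof.* Choose $\epsilon\in(0,1)$ with $\varphi_f(-4\epsilon)\ge1/2$, and let $\gamma_0=\epsilon/2$. For a large constant $\Lambda$, let $b_0$ be the least multiple of $1/D$ that is at least $\Lambda\rho^{-1/(1+\alpha)}$. We may assume $b_0\le1/4$, since otherwise the bound is trivial. Define
$$T_j=2^j\lfloor\epsilon/\gamma\rfloor,\qquad S_j=\gamma T_j,\qquad b_{j+1}=b_j+2^{-j/2}b_0/4.$$
Then $S_0\in[\epsilon/2,\epsilon]$ and $b_j<2b_0$. Let $J$ be the largest $j$ with $S_j\le\epsilon/b_0$. The cumulative rejection probability at $b_j$ is
$$E_j=\gamma\sum_{\tau\le T_j}(1-P_\tau(b_j)),$$
and $E_0\le\epsilon$. We show by induction that $E_j\le2\epsilon$ for $j\le J$.

Assume this for $j$. Let $\underline b\ge b_0$ be $b_j$ rounded down to the grid, and let $b\ge\underline b$ be a grid point. For $t\le T_j$,
$$\max F_t-F_t(b)\le s_tb+2\epsilon.$$
By Claim 1(a), $q_{t+1}(b)\ge1/2$ whenever also $s_tb\le2\epsilon$. At least $\frac12\min\{T_j,2\epsilon/(\gamma b)\}$ values of $t\in[1,T_j-1]$ qualify. Hence
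$$\gamma b\sum_{\tau\le T_j}q_\tau(b)\ge\tfrac14\min\{bS_j,2\epsilon\}\ge\tfrac14b_0S_j .$$
For $a>\underline b$, this gives $R_{T_j}(a)-R_{T_j}(\underline b)\ge\rho b_0S_j(a-\underline b)/8$.

The worker's density is nonincreasing, so $\pi_{T_j+1}(\underline b)\le1/b_0$. Put $\mu=\rho b_0^{1+\alpha}/8\ge\Lambda^{1+\alpha}/8$. Claim 1(a) and the identity in (2) give
$$\pi_{T_j+1}(a)\le b_0^{-1}\varphi_w\big(-\mu S_j(a-\underline b)/b_0\big).$$
Since $\alpha>0$, there is $\nu>0$ with $\varphi_w(-y)\le Cy^{-1-\nu}$. Sum over grid points $a>b_{j+1}$, for which $a-\underline b\ge\max\{1/D,\ b_{j+1}-b_j\}$. We obtain
$$S_j\big(1-P_{T_j+1}(b_{j+1})\big)\le C\mu^{-1-\nu}2^{-\nu j/2}.\tag{4}$$

By Lemma 3, $E_{j+1}-E_j$ is at most the left side of (4). For large $\Lambda$, the right sides sum to at most $\epsilon$. This completes the induction.

At $j=J$, inequality (4) gives $1-P_{T_J+1}(2b_0)\le\epsilon/S_J\le2b_0$. Hence $g_{T_J+1}(2b_0)\ge1-4b_0$. ∎

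### C.4 Proofs of the theorems

**Proof of Theorem 3.** Since $R_t(0)=R_t(1/D)=0$, thresholds $0$ and $1/D$ have the same probability for $t\ge2$, and it is at least $1/n$. Thus $g_t(1/D)-g_t(0)\ge(1-2/D)/n$, and Claim 1(a) gives $x_{f,0}^{(t)}\to0$. So some positive offer is recurrent. Let $w^*$ be the least one.

$R_t(a)$ has a finite limit if $a\le w^*$, and tends to infinity otherwise. By Claim 1(b) the worker's strategy converges, with $P_\infty(w^*)=1$.

Offers above $w^*$ earn strictly less than $w^*$ in the limit, so their probabilities vanish. Positive offers below $w^*$ have summable probabilities. Hence $x_{f,w^*}^{(t)}\to1$. By Claim 1(a), $w^*$ must then maximize $g_\infty$, so the limit is a NE. With Lemma 3, this gives
$$1-w^*=\sup_{t\ge2}\max g_t.\tag{5}$$

Write $w^*=k/D$. The slope of $g_\infty$ at $w^*$ is nonnegative, so threshold $w^*$ has limiting probability at least $1/(D-k+1)$. By monotonicity that probability is at most $1/(k+1)$. Hence $w^*\le1/2$.

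The firm's scores differ by at most $s_t$, so $q_{t+1}(1/D)\ge\varphi_f(-s_t)$. If $\theta_f$ is unbounded, Claim 2 shows that $1/D$ is recurrent. This proves part 1.

For part 2, Lemma 6 gives
$$1=P_\infty(w^*)\le(w^*+1/D)\,\pi_\infty(0)\le2Cw^*/\ell.\qquad∎$$

**Proof of Theorem 4.** Both lower bounds follow from Theorem 3, since $w^*\ge\max\{1/D,c\ell\}$. The upper bound in part 1 follows from Lemma 7, equation (5) and $w^*\le1/2$.

For part 2, suppose $\gamma_w\ge1$, and let the firm open with the least grid point $b\ge\gamma_w^{-1/2}$. For $a>b$,
$$R_1(a)-R_1(b)=\gamma_wb\ge1/b\ge\pi_2(b).$$
Since $\varphi_w(v)=(1+v)_+$, it follows that $\pi_2(a)=0$. By (5), $w^*\le\gamma_w^{-1/2}+1/D$, whatever the worker's initial strategy. This bound is trivial if $\gamma_w<1$.

It remains to show $w^*\le C(1/D+\rho^{-1/3})$ for this opening when $\rho\ge1$. If $\gamma_f\le\gamma_0$, Lemma 7 gives this. Otherwise $\gamma_w^{-1/2}\le(\gamma_0\rho)^{-1/2}\le C\rho^{-1/3}$. ∎

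**Proof of Theorem 5.** Fix a sequence of runs with $D\to\infty$, $\gamma\to0$ and $\rho\to\rho_0$.

**Step 1: the limit on bounded time intervals.** Identify $k/D$ with the cell $[k/n,(k+1)/n)$. Regard $F_t,R_t,q_{t+1},\pi_{t+1}$ as step functions of $(s,y)$, with $s\in[s_t,s_{t+1})$ and $y\in[0,1)$. For $t=0$, use zero scores and uniform densities.

Fix $S$. Lemmas 4 and 6 bound the densities uniformly for $s\le S$. The actual first round changes the scores by $O(\gamma)$. So, uniformly for $s\le S$,
$$F_s(y)=(1-y)\int_0^s\!\!\int_0^y\pi_{s'}(y')\,dy'\,ds'+o(1),\qquad R_s(y)=\rho_0\int_0^s\!\!\int_0^yy'q_{s'}(y')\,dy'\,ds'+o(1).\tag{6}$$

If two score functions differ by at most $d$ in supremum norm, normalization shows that their multipliers differ by at most $d$. Also $\varphi$ is Lipschitz on the set where it is below any fixed bound, since $\theta''$ is bounded below on bounded intervals. The corresponding densities therefore differ by $O(d)$.

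Gronwall's inequality, applied to (6) for two runs, shows that the sequence is Cauchy in supremum norm. Any two such sequences can be interleaved, so the limit depends only on $\rho_0$. We denote it by bars. It satisfies (6) without error terms, and it inherits the monotonicity in Lemma 3 and the bounds in Lemmas 4 and 6. Put $\bar P_s(y)=\int_0^y\bar\pi_s$.

**Step 2: identifying $\sigma$ for $\rho_0>0$.** The functions $\bar P_s$ are concave, uniformly Lipschitz and nondecreasing in $s$. So they converge uniformly to a concave $\bar P$ with $\bar P(0)=0$ and $\bar P(y)\ge y$. The function $\bar g(y)=(1-y)\bar P(y)$ is strictly log-concave on $(0,1)$. Define $\sigma=\sigma(\rho_0)\in(0,1)$ to be its unique maximizer.

Since $\bar F_s/s\to\bar g$ uniformly, Lemma 4 shows that $\bar q_s$ concentrates at $\sigma$. For $y>\sigma$, we get $\bar R_s(y)\to\infty$. As $\bar\pi_s(0)$ is bounded, this gives $\bar\pi_s(y)\to0$. Hence $\bar P(\sigma)=1$ and $\max\bar g=1-\sigma$. Equation (5) now yields $\limsup w^*\le\sigma$.

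**Step 3: the matching lower bound.** Fix $0<\beta<y<\sigma$. Since $(1-y)\bar P(y)\le1-\sigma$ and $\bar\pi_s$ is nonincreasing,
$$\liminf_{s\to\infty}\bar\pi_s(\beta)\ge\frac{1-\bar P(y)}{\sigma-y}\ge\frac1{1-y}>\frac1{1-\beta}.$$
So there is $\kappa\in(0,1]$ with $(1-\beta)\bar\pi_s(\beta)\ge1+4\kappa$ for all large $s$. By (6), for every large $S$ the function $\bar F_S$ has slope at least $\kappa S$ on $[0,\beta]$.

Take $T=\lfloor S/\gamma\rfloor$. Far enough along the sequence, condition (i) of Lemma 5 holds, and $\pi_{T+1}\ge(1+2\kappa)/(1-\beta)$ on $[0,\beta]$. Set
$$r=\theta_w'\Big(\frac{1+2\kappa}{1-\beta}\Big)-\theta_w'\Big(\frac{1+\kappa}{1-\beta}\Big).$$
Because $\lambda_t$ is nondecreasing, $R_t(a)\le R_T(a)+r$ implies $\pi_{t+1}(a)\ge(1+\kappa)/(1-\beta)$. By (1), this gives (ii). Neither $\kappa$ nor $r$ depends on $S$, so (iii) holds for large $S$.

If $R_t(a)$ stays bounded, then $w^*\ge a$. Applying Lemma 5 and letting $S\to\infty$ therefore gives $\liminf w^*\ge\beta$. Now let $\beta\to\sigma$.

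**Step 4: the case $\rho_0=0$.** Here $\bar R=0$ and $\bar F_s(y)=sy(1-y)$. Fix $\beta<1/2$ and put $\kappa=(1-2\beta)/2$. For any large fixed $S$ and $T=\lfloor S/\gamma\rfloor$, condition (i) holds far along the sequence, and $R_T\to0$.

By Lemma 6, $z=\pi_{t+1}(0)$ lies in a fixed interval $[1,C]$. Since $P_{t+1}(a)\le z(a+1/D)$, inequalities (1) and (2) show that the slope of $g_{t+1}$ at $a\le\beta$ is at least
$$z\big(1-2\beta-1/D-C'R_t(a)\big).$$
Thus (ii) holds for a small fixed $r$, and (iii) holds because $\rho\to0$. As in Step 3, $\liminf w^*\ge1/2$. Since $w^*\le1/2$, the limit is $\sigma(0)=1/2$.

**Step 5: properties of $\sigma$.** Its order follows from Theorem 4. For continuity, let $\rho_j\to\rho_0$. For each $j$, choose a run with $D\ge j$, $\gamma\le1/j$, $|\rho-\rho_j|\le1/j$ and $|w^*-\sigma(\rho_j)|\le1/j$. Along these runs $w^*\to\sigma(\rho_0)$, so $\sigma(\rho_j)\to\sigma(\rho_0)$. ∎
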